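# The transient value of parameter-varying storage functions in economic model predictive control: a sharp packing law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Angeli and Strbac stabilise economic model predictive control (EMPC) by imposing a dissipation inequality whose storage parameter is optimised on-line. This paper determines how much transient profit such a parameter can buy at a given robustness margin. Consider a continuous plant with $n$ states and compact constraints, and any time-invariant controller with $m$ parameter values that reaches a target ball under all disturbances of size $\delta$. We prove that its nominal profit before reaching the ball is at most $(\sigma\Delta+o(1))\,m\,\delta^{-n}$ as $\delta\to0$. Here $\sigma$ is the sphere-packing constant of the norm, and $\Delta$ is the least integrated violation of the dissipation inequality. For controllable linear plants with convex constraints, under regularity and stabilisability conditions, their scheme attains this bound, constant included, whenever $\Delta>0$. Attainment uses a designed storage function, a long horizon, a suitable initial condition and an exactly stored parameter. For their example, $\Delta=\sqrt2\,\pi/64$.

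## 1 Introduction

An economically optimal process need not be at rest. When some periodic operation is cheaper than the best equilibrium, dissipativity fails and standard EMPC may oscillate for ever [2]. If the plant must eventually settle, this advantage can only be collected during the transient.

Convergence can be enforced by regularising the cost [2], by average constraints [17], or by Lyapunov-type constraints [9,12]. Dong, Angeli and Strbac [7] impose a dissipation inequality along the predictions, with a storage function $\lambda(\theta,x)$ whose parameter $\theta$ is a decision variable. They prove asymptotic stability and an average cost no larger than the steady-state cost. A fixed storage function gives the same guarantees, so the economic case for varying $\theta$ concerns the transient [7, Remark 14]. Their evidence is a simulated comparison with $\lambda=0$. This leaves open how the scheme compares with the *best* fixed storage function, and whether another controller could do better.

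The non-averaged performance estimates in [11,15] assume strict dissipativity with respect to the stabilised regime, so they do not apply here. Robust stability without dissipativity is obtained in [9], and nominally stable MPC can have no robustness at all [10]. To our knowledge, no previous result gives the best transient performance compatible with a prescribed robustness margin. Our contributions are as follows.

- We prove a lower bound on the transient cost of every robustly convergent, time-invariant controller with finite or finite-precision memory. It holds for continuous nonlinear plants with compact constraints (Theorem 12).
- For the controllable linear plants of Assumption 5, we construct EMPC designs that satisfy all design assumptions of [7] and attain the bound asymptotically (Theorem 13). The main step is a single admissible orbit that packs the profitable region at nearly optimal density, in any norm and even with one input.
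- Consequently, for such plants with a profitable periodic orbit, $m$ parameter values multiply the best transient profit by $m(1+o(1))$ as the margin tends to zero. An exactly stored real parameter makes the profit unbounded at a fixed margin (Corollary 14).

Several ingredients are classical. Closing a near-return by a small perturbation is the idea behind chain recurrence [5], and noise is known to limit the effective memory of a dynamical system [3]. Trade-offs between quantisation and entrance times are studied in [8]. Duality between storage-type functions and occupation measures is standard [4], and density constraints appear in related variational problems [16]. Our orbit combines de Bruijn sequences [6] with the idea of Lax and Alpern [14,1] of approximating measure-preserving dynamics by a cyclic permutation of cubes.

Section 2 sets up the problem. Section 3 constructs the orbit and the controller, and Section 4 proves the performance results. Section 5 treats the example of [7], and Section 6 concludes.

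*Notations.* $\mathbb I_{[a,b]}$ denotes the integers from $a$ to $b$, and $y_+=\max\{y,0\}$. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$; the maximum norm is $|\cdot|_\infty$. Points are *$\delta$-separated* if their pairwise distances exceed $\delta$. The largest number of such points in $Q$ is $\mathrm{Pack}_\delta(Q)$. The letter $C$ denotes constants that depend only on the plant, constraints, cost and norm.

## 2 Preliminaries

### 2.1 Problem description

Consider
$$x_{t+1}=f(x_t,u_t),\qquad (x_t,u_t)\in\mathbb Z\subset\mathbb R^n\times\mathbb R^q, \tag{1}$$
where $\mathbb Z$ is compact, and $f$ and the stage cost $\ell$ are continuous. Let $\mathbb X$ be the projection of $\mathbb Z$ on the state space, and let $\mathbb U(x)=\{u:(x,u)\in\mathbb Z\}$. We assume $f(\mathbb Z)\subseteq\mathbb X$. The best equilibrium is placed at $(0,0)$, with $\ell(0,0)=0$. To avoid a clash with $\mathbb Z$, the integers are written $\mathbb I$.

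Given $(\theta,x)$, the controller of [7] solves
$$
\begin{aligned}
V_N(\theta,x)=\min\ &\sum_{k=0}^{N-1}\ell(x_k,u_k)+V_f(x_N)\\
\text{s.t. }\ &(1),\quad(\theta_0,x_0)=(\theta,x),\quad\theta_k\in\Theta,\quad x_N\in\mathbb X_f,
\end{aligned}\tag{2}
$$
subject also to
$$\lambda(\theta_{k+1},x_{k+1})\le\lambda(\theta_k,x_k)-\rho(x_k)+\ell(x_k,u_k),\qquad k\in\mathbb I_{[0,N-1]}. \tag{3}$$
It applies $u_0^*$ and hands $\theta_1^*$ to the next step.

**Definition 1.** A design is *admissible* if it meets the assumptions of [7, Corollary 13]:

1. $\Theta$ is compact, $\lambda$ is continuous with $\lambda(\cdot,0)=0$, and $\rho$ is continuous and positive definite.
2. One step of (3) is feasible from every point of $\Theta\times\mathbb X$.
3. $\mathbb X_f\subseteq\mathbb X$ is a compact neighbourhood of $0$. It is invariant under a policy $\kappa_f(x)\in\mathbb U(x)$ with $\kappa_f(0)=0$.
4. $V_f$ is continuous, and $V_f(f(x,\kappa_f(x)))\le V_f(x)-\ell(x,\kappa_f(x))$ on $\mathbb X_f$.
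5. From every point of $\Theta\times\mathbb X_f$, the input $\kappa_f(x)$ satisfies (3) for some next parameter.

Our bound applies to a larger class. A *controller* is any set-valued map $\mathcal K(\theta,x)\subseteq\mathbb U(x)\times\Theta$, where $\Theta$ is a compact metric space. No continuity is required. For EMPC, $\mathcal K$ collects all optimal pairs $(u_0^*,\theta_1^*)$.

**Definition 2.** A *$(\delta,\zeta)$-solution* is an infinite sequence $(\theta_t,x_t,u_t)$ with $x_t\in\mathbb X$ such that, for some $\theta_t^+$,
$$(u_t,\theta_t^+)\in\mathcal K(\theta_t,x_t),\qquad\|x_{t+1}-f(x_t,u_t)\|\le\delta,\qquad\operatorname{dist}(\theta_{t+1},\theta_t^+)\le\zeta.$$
It is *nominal* if $\delta=\zeta=0$. The controller is *$(\delta,\zeta,R)$-robust* if every $(\delta,\zeta)$-solution enters the ball $\|x\|\le R$. The *transient profit* of a nominal solution is
$$P=-\sum_{t=0}^{\tau-1}\ell(x_t,u_t),\qquad\tau=\min\{t:\|x_t\|\le R\}.$$

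Let $m(\Theta,\zeta)$ be the least number of sets of diameter at most $\zeta$ that cover $\Theta$. Thus $m(\Theta,0)=|\Theta|$, and a fixed storage function has $m=1$.

### 2.2 Dissipativity defect

**Definition 3.** For $\mu\in C(\mathbb X)$, let
$$g_\mu(x)=\max_{u\in\mathbb U(x)}\big[\mu(f(x,u))-\mu(x)-\ell(x,u)\big]_+ .$$
The *dissipativity defect* is
$$\Delta=\inf_{\mu\in C(\mathbb X)}\int_{\mathbb X}g_\mu(x)\,dx.$$

The function $g_\mu$ is upper semicontinuous. It vanishes identically exactly when $\mu$ is a storage function in the standard sense.

Let $\mathcal M$ be the set of nonnegative measures on $\mathbb Z$ whose state marginal is dominated by Lebesgue measure. Call a measure *invariant* if its state marginal equals its image under $f$.

**Lemma 4.** $\Delta=\max\{-\int\ell\,d\pi:\ \pi\in\mathcal M\text{ invariant}\}$.

**Proof.** The set $\mathcal M$ is convex and weak-\* compact. The function
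$$F(\pi,\mu)=\int(\mu\circ f-\mu-\ell)\,d\pi$$
is affine and continuous in each argument. Sion's minimax theorem [19] therefore gives $\inf_\mu\max_\pi F=\max_\pi\inf_\mu F$.

For fixed $\mu$ we have $\max_\pi F=\int g_\mu$. Indeed, the inequality "$\le$" is immediate, and equality holds for Lebesgue measure on $\{g_\mu>0\}$ with a measurable choice of maximising input. For fixed $\pi$, the value $\inf_\mu F$ is $-\int\ell\,d\pi$ if $\pi$ is invariant, and $-\infty$ otherwise. ∎

We use the following classical fact [13,18]. There is a constant $\sigma>0$, depending only on the norm, such that for every parallelepiped $Q$,
$$\lim_{\delta\to0}\delta^n\,\mathrm{Pack}_\delta(Q)=\sigma\operatorname{vol}Q. \tag{4}$$
It equals $1$ for the maximum norm and $2/\sqrt3$ for the Euclidean plane.

The next assumption is needed only for attainment.

**Assumption 5.**

1. $f(x,u)=Ax+Bu$, where $(A,B)$ is controllable and $\operatorname{rank}B=q$. The cost $\ell$ is Lipschitz.
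2. $\mathbb Z$ is convex with $(0,0)$ in its interior. The sets $\mathbb U(x)$, $x\in\mathbb X$, contain balls of a common radius $r_0>0$.
3. There is a Lipschitz function $W_1:\mathbb X\to\mathbb R_{\ge0}$ such that every $x\in\mathbb X$ admits $u\in\mathbb U(x)$ with $W_1(f(x,u))\le W_1(x)-\|x\|$.

The cost need not be convex. Under Assumption 5 we work in Brunovský coordinates. The plant then consists of $q$ shift registers, of lengths $n_1,\dots,n_q$:
$$(x^+)^{i,1}=u^i,\qquad(x^+)^{i,j+1}=x^{i,j}\quad(1\le j<n_i). \tag{5}$$
We scale the transformation so that it preserves volume in the state space, and we transport the norm. This leaves $\sigma$ and $\Delta$ unchanged and preserves Assumption 5. The matrix $A$ is now nilpotent.

## 3 Economic MPC along a densely packed orbit

Assumption 5 holds throughout this section. We first construct a periodic orbit that realises $\Delta$ with separated states. We then build a storage function around it.

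### 3.1 Orbit construction

For a finite alphabet $\mathcal A$, index the entries of $x\in\mathcal A^n$ as in (5). Say that $x'$ *follows* $x$ if $(x')^{i,j+1}=x^{i,j}$ whenever $j<n_i$. A *shift permutation* of $S\subseteq\mathcal A^n$ is a bijection $T:S\to S$ such that $T(x)$ follows $x$ for all $x$. A *line* is a subset of $\mathcal A^n$ obtained by fixing all entries but one.

**Lemma 6.** If all lines contain the same number of points of $S$, then $S$ has a shift permutation. For $S=\mathcal A^n$, it can be chosen to be a single cycle.

**Proof.** This is the argument of [6]. Regard $x\in S$ as an arc of a directed multigraph on $\mathcal A^{n-q}$. Its tail is obtained by deleting the newest entry of each register, and its head by deleting the oldest. Then $x'$ follows $x$ exactly when the two arcs are consecutive.

The arcs leaving a vertex are the points of $S$ in $|\mathcal A|^{q-1}$ disjoint lines, and the same holds for the arcs entering it. All in-degrees and out-degrees therefore agree, so the arcs split into closed trails. For $S=\mathcal A^n$ the graph is strongly connected and has an Euler circuit. ∎

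Let $H_\alpha=\{x:x^{1,1}\in\alpha\mathbb I\}$. These hyperplanes will be kept free for the terminal policy.

**Proposition 7.** Suppose $\Delta>0$. For all $\varepsilon,\alpha_0>0$ there are $\alpha\in(0,\alpha_0]$ and $c_0>0$ with the following property. For every sufficiently small $\delta$, system (1) has a periodic orbit $(\bar x_k,\bar u_k)_{k=0}^{L-1}$ whose $L$ states are $\delta$-separated and lie at distance at least $c_0$ from $H_\alpha$, and which satisfies
$$\Pi:=-\sum_{k=0}^{L-1}\ell(\bar x_k,\bar u_k)\ge(\sigma\Delta-\varepsilon)\,\delta^{-n}. \tag{6}$$

**Proof.** It suffices to prove (6) with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. Put $\mathbb Z'=(1-\varepsilon)\mathbb Z$. Choose $a\le\min\{\varepsilon,\alpha_0\}$ such that every point within $|\cdot|_\infty$-distance $4a$ of $\mathbb Z'$ lies in $\mathbb Z$. Nothing in Steps 1 and 2 depends on $\delta$.

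*Step 1: coarse cycles.* Take a maximiser in Lemma 4, push it forward under multiplication by $1-\varepsilon$, and multiply its mass by $(1-\varepsilon)^n$. The result is an invariant measure in $\mathcal M$ supported on $\mathbb Z'$. Its profit is at least $\Delta-C\varepsilon$.

Now round every entry of $(x,u)$ down to a multiple of $a$. Rounding commutes with (5). Hence the rounded measure, divided by $a^n$, is a circulation on a finite graph with vertices in $a\mathbb I^n$. The flow through each vertex is at most one.

By the integrality theorem for network flows, some $0$–$1$ circulation on the same arcs obeys these capacities and has at least the same profit. It consists of vertex-disjoint cycles. We obtain a set $S_1\subset a\mathbb I^n$ with a shift permutation $T_1$ and inputs $w(z)$. Each pair $(z,w(z))$ is within $a$ of $\mathbb Z'$, and
$$-a^n\sum_{z\in S_1}\ell(z,w(z))\ge\Delta-C\varepsilon,\qquad a^n|S_1|\le\operatorname{vol}\mathbb X. \tag{7}$$

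*Step 2: a packing compatible with the dynamics.* There are $D>0$, an integer $b$ and a set $E\subseteq\mathbb I_{[0,b-1]}^n$ such that
$$\tfrac Db(E+b\mathbb I^n)\ \text{ is 1-separated},\qquad|E|/D^n\ge\sigma-\varepsilon. \tag{8}$$
To see this, take an optimal packing of a large cube and apply (4). Repeat it periodically with a gap of fixed width between the copies, and round it to a sufficiently fine grid.

The set $E$ need not have a shift permutation, so we use all its translates. Let $p=b^n$, and list the residue vectors modulo $b$ as $s_0,\dots,s_{p-1}$. Over the alphabet $\mathbb I_{[0,p-1]}\times\mathbb I_{[0,b-1]}$, define
$$S_2=\{(I,e):\ e\in E+s_{\Sigma(I)}\pmod b\},$$
where $\Sigma(I)$ is the sum of the entries of $I$ modulo $p$. Then $|S_2|=p^n|E|$.

Along a line, one entry of $e$ and the corresponding entry of $I$ vary. For each of the $b$ values of the former, $s_{\Sigma(I)}$ runs once through all residue vectors as the latter varies. Every line thus contains $b|E|$ points of $S_2$. Lemma 6 gives a shift permutation $T_2$ of $S_2$.

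*Step 3: filling the cubes.* Set
$$\alpha=a/p,\qquad n_\delta=\lfloor(1-2\varepsilon)\alpha/(D\delta)\rfloor.$$
Let $T_3$ be a cyclic shift permutation of $S_3=\mathbb I_{[0,n_\delta-1]}^n$. To $(z,(I,e),\xi)\in S_1\times S_2\times S_3$ assign the state
$$x=z+\alpha I+\varepsilon\alpha\mathbf 1+D\delta\,(\xi+e/b). \tag{9}$$
Formula (9) acts in the same way on every entry. Therefore $T_1\times T_2\times T_3$ arranges these states into periodic orbits of (5). Their state-input pairs are within $a$ of $(z,w(z))$, and hence within $2a$ of $\mathbb Z'$.

Every entry of (9) lies in $\alpha(\mathbb I+[\varepsilon,1-\varepsilon])$. Call such values *regular*. States with different $(z,I)$ lie in different cubes of the $\alpha$-grid, so they differ by at least $2\varepsilon\alpha$ in some entry. States with the same $(z,I)$ are $\delta$-separated by (8). For small $\delta$, all the states are therefore $\delta$-separated.

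Each $z$ accounts for $|S_2|n_\delta^n$ states, and
$$\delta^n|S_2|n_\delta^n\to(1-2\varepsilon)^na^n|E|/D^n.$$
By (7), (8) and Lipschitz continuity of $\ell$, the total profit of these orbits is at least $(\sigma\Delta-C\varepsilon)\delta^{-n}$ for small $\delta$.

Since $T_3$ is cyclic, every orbit contains a state with $\xi=0$. There are thus at most $J=|S_1||S_2|$ orbits, and $J$ is independent of $\delta$.

*Step 4: joining the orbits.* Cut each orbit at one transition, and order the resulting paths cyclically. We connect the last state $x$ of each path to the first state $x'$ of the next in $K$ steps, where $K>\nu:=\max_in_i$.

Let $y_t$ and $y_t'$ be the periodic input sequences of the two orbits. Index them so that $y$ produces $x$ at time $0$ and $y'$ produces $x'$ at time $K$. Let $\chi_t$ be $0$ for $t\le0$, be $1$ for $t\ge K-\nu$, and be affine in between. By (5), the input
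$$u_t=(1-\chi_t)y_t+\chi_ty'_t$$
steers $x$ to $x'$. Each state-input pair is within $C\nu/(K-\nu)$ of a convex combination of pairs on the two orbits. Fix $K$, independently of $\delta$, so that this error is at most $a$.

Next, alter each $u_t^1$ with $0\le t<K-n_1$ by at most $\alpha$. Call the new values *tags*. There are at most $JK$ tags over all connections, and we place the $i$th one in
$$\alpha\Big(\mathbb I+\frac\varepsilon3\Big(1+\frac{i}{JK}\Big)\Big).$$
The endpoints do not change. All pairs stay within $4a$ of $\mathbb Z'$, so they remain admissible.

Every entry of the first register along the joined orbit is regular or a tag. Each intermediate state of a connection holds a tag in some position of that register, and no other state holds this tag in this position. It therefore differs from every other state by at least $\varepsilon\alpha/(3JK)$ in one entry. So the joined orbit is $\delta$-separated for small $\delta$.

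Regular values and tags are at least $\varepsilon\alpha/3$ away from $\alpha\mathbb I$, which gives $c_0$. Finally, joining changes the profit by at most $CJK$, which does not depend on $\delta$. ∎

**Remark 8.** Under Assumption 5, $\Delta>0$ if and only if some admissible periodic orbit has negative average cost. Proposition 7 gives one direction. Conversely, shrink such an orbit slightly towards $0$, and replace each of its points by the uniform measure on a small cube of common size in $\mathbb R^{n+q}$. By (5), the sum of these measures is invariant. Its cost is negative, and a positive multiple of it lies in $\mathcal M$. Lemma 4 then gives $\Delta>0$.

### 3.2 Algorithm formulation and recursive feasibility

The terminal policy has to return to the origin without approaching the orbit.

**Lemma 9.** There are $\beta\in(0,1)$, $\alpha_0>0$ and a Lipschitz function $W$ on $\mathbb X$ with $\|x\|\le W(x)\le C\|x\|$ such that the following holds. For every $\alpha\in(0,\alpha_0]$, some policy $\kappa_f(x)\in\mathbb U(x)$ with $\kappa_f(0)=0$ satisfies
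$$f(x,\kappa_f(x))\in H_\alpha,\qquad W(f(x,\kappa_f(x)))\le\beta W(x)\qquad(x\in\mathbb X).$$

**Proof.** Let $W_0(x)=\sum_{j\ge0}\|A^jx\|$, which is a finite sum. Choose $c_1\ge1$ so large that $c_1W_0(x)\le1+\max W_1$ implies $(x,0)\in\mathbb Z$. Put
$$W=\min\{c_1W_0,\ W_1+1\}.$$
This function is Lipschitz and has the stated bounds, since $W_1(x)\ge\|x\|$.

If $c_1W_0(x)\le W_1(x)+1$, set $\kappa_f(x)=0$. The successor lies in $H_\alpha$, and $W$ decreases by at least $\|x\|$.

Otherwise $c_1W_0(x)>1$, so $\|x\|$ is bounded below by a positive constant. Take $u$ from Assumption 5(3), and let $u_c$ be the centre of a ball of radius $r_0$ in $\mathbb U(x)$. For $\alpha\le r_0$, convexity shows that $\mathbb U(x)$ contains the ball of radius $\alpha$ around $u+(\alpha/r_0)(u_c-u)$. Choose $\kappa_f(x)$ in this ball with first entry in $\alpha\mathbb I$. It is within $C\alpha$ of $u$. Hence $W$ decreases by at least $\|x\|-C\alpha\ge\|x\|/2$ if $\alpha_0$ is small.

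In both cases, the bound $W\le C\|x\|$ gives $\beta$. ∎

The input is part of the successor state in (5). Hence there is a constant $C_\ell$ with
$$|\ell(x,u)|\le C_\ell\big(W(x)+W(f(x,u))\big)\quad\text{on }\mathbb Z. \tag{10}$$
Fix $c>4C_\ell/(1-\beta)$ and define
$$\beta_1=\frac{1+\beta}2,\qquad\beta_2=\frac{c\beta_1+C_\ell}{c-C_\ell}<1,$$
$$G=4\max_{\mathbb Z}\big(cW(x)+|\ell(x,u)|\big),\qquad\gamma=\frac{2\operatorname{Lip}(W)}{1-\beta_2}.$$
These constants do not depend on $\varepsilon$, $\delta$ or $\Theta$.

Take the orbit of Proposition 7, with $\delta$ so small that $(\gamma+4)\delta<c_0$. Take $\kappa_f$ from Lemma 9 with the same $\alpha$. Choose $\eta\in(0,\delta]$ such that the orbit is $(\delta+3\eta)$-separated. With $d(x)=\min_k\|x-\bar x_k\|$, let
$$\omega_k(x)=\min\{1,(2-\|x-\bar x_k\|/\eta)_+\},\qquad\varphi(x)=\min\{d(x),(\delta+3\eta-d(x))_+\}.$$
At most one $\omega_k$ is positive at any point. The functions $\varphi$ and $\omega_k$ all vanish on $H_\alpha$.

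Let $\Theta$ contain distinct points $\theta^0,\dots,\theta^{m-1}$. Choose a continuous $\psi:\Theta\to[0,m-1]$ with $\psi(\theta^i)=i$, and define the *rank*
$$r(\theta,k)=L\psi(\theta)+L-k\in[1,mL].$$
The parameter thus counts the remaining laps of the orbit. With $M=GmL/\eta$, the design is
$$
\begin{aligned}
\lambda(\theta,x)&=cW(x)+G\sum_kr(\theta,k)\,\omega_k(x)+M\varphi(x),\\
\rho(x)&=c(1-\beta_1)W(x)+\frac G2\sum_k\omega_k(x)+M\varphi(x),\\
V_f&=cW,\qquad\mathbb X_f=\mathbb X.
\end{aligned}\tag{11}
$$
Writing $x^+=f(x,u)$, constraint (3) becomes
$$\lambda(\theta^+,x^+)\le c\beta_1W(x)+\ell(x,u)+G\sum_k\big(r(\theta,k)-\tfrac12\big)\omega_k(x). \tag{12}$$
The term $M\varphi$ appears on the left of (12) but cancels on the right. The optimiser therefore cannot aim between the orbit points, while a disturbance that pushes the state there earns it no extra allowance.

**Proposition 10.** Design (11) is admissible. Problem (2)–(3) has an optimal solution at every point of $\Theta\times\mathbb X$, for every $N\ge1$.

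**Proof.** Condition 1 of Definition 1 holds because $0\in H_\alpha$, and condition 3 is immediate.

For $u=\kappa_f(x)$, inequality (10) gives $|\ell(x,u)|\le2C_\ell W(x)$. Since $x^+\in H_\alpha$ and $c(\beta_1-\beta)>2C_\ell$, every $\theta^+$ satisfies
$$\lambda(\theta^+,x^+)=cW(x^+)\le c\beta W(x)\le c\beta_1W(x)-|\ell(x,u)|.$$
This implies both (12) and the decrease condition for $V_f$. So conditions 2, 4 and 5 hold. Iterating $\kappa_f$ gives a feasible solution, and a minimiser exists by compactness. ∎

## 4 Closed-loop analysis and performance

### 4.1 Robust convergence

Nominal asymptotic stability follows from [7, Corollary 13]. We show that the design also tolerates the prescribed disturbances.

**Proposition 11.** Under design (11), with any horizon, every $(\delta,0)$-solution satisfies $\|x_t\|\le\gamma\delta$ for all large $t$.

**Proof.** Put $r_t=r(\theta_t,k)$ if $\omega_k(x_t)>0$, and $r_t=0$ if there is no such $k$. Let $x^+=f(x_t,u_t)$. By (12),
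$$\lambda(\theta_{t+1},x^+)\le G/4+G(r_t-\tfrac12)_+<GmL. \tag{13}$$
Hence $\varphi(x^+)<\eta$, which leaves two cases.

- *Case $d(x^+)>\delta+2\eta$.* Then $d(x_{t+1})>2\eta$, so $r_{t+1}=0$.
- *Case $\|x^+-\bar x_j\|<\eta$ for some $j$.* Then $\omega_j(x^+)=1$. Since $r(\theta_{t+1},j)\ge1$, inequality (13) forces $r_t>0$ and $r(\theta_{t+1},j)\le r_t-1/4$. For $i\ne j$, separation gives $\|x_{t+1}-\bar x_i\|>2\eta$. So $r_{t+1}$ is either $0$ or $r(\theta_{t+1},j)$.

Thus $r_t$ reaches zero in finitely many steps and stays there. From then on, (12) gives $cW(x^+)\le c\beta_1W(x_t)+\ell(x_t,u_t)$. By (10), this implies $W(x^+)\le\beta_2W(x_t)$. Therefore
$$W(x_{t+1})\le\beta_2W(x_t)+\operatorname{Lip}(W)\,\delta,$$
and $\limsup_t\|x_t\|\le\gamma\delta/2$. ∎

### 4.2 Transient performance evaluation

We first bound the transient cost of an arbitrary controller. Assumption 5 is not needed here.

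**Theorem 12.** For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, let $\zeta,R\ge0$, and suppose $m=m(\Theta,\zeta)$ is finite. Then every nominal solution of every $(\delta,\zeta,R)$-robust controller satisfies
$$\sum_{t=0}^{\tau-1}\ell(x_t,u_t)\ \ge\ -(\sigma\Delta+\varepsilon)\,m\,\delta^{-n}.$$

**Proof.** Partition $\Theta$ into $m$ sets of diameter at most $\zeta$. Suppose that $i<j<\tau$, that $\theta_i$ and $\theta_j$ lie in the same set, and that $\|x_i-x_j\|\le\delta$. An allowed perturbation then replaces $(\theta_j,x_j)$ by $(\theta_i,x_i)$. Repeating steps $i,\dots,j-1$ gives a $(\delta,\zeta)$-solution that never enters the ball, a contradiction. Hence $x_0,\dots,x_{\tau-1}$ split into $m$ families, each of which is $\delta$-separated.

Fix $\mu\in C(\mathbb X)$. By Definition 3,
$$-\ell(x_t,u_t)\le g_\mu(x_t)+\mu(x_t)-\mu(x_{t+1}).$$
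Extend $g_\mu$ by zero outside $\mathbb X$, and partition $\mathbb R^n$ into dyadic cubes $Q$ of equal size. Summing over $t$ gives
$$P\le2\max|\mu|+m\sum_Q\mathrm{Pack}_\delta(Q)\,\sup_Qg_\mu. \tag{14}$$

The function $g_\mu$ is bounded, upper semicontinuous and compactly supported. Its upper sums $\sum_Q\operatorname{vol}(Q)\sup_Qg_\mu$ therefore decrease to $\int g_\mu$ under refinement. Choose $\mu$, and then the cubes, so that the upper sum is at most $\Delta+\varepsilon/(2\sigma)$.

Only finitely many cubes contribute to (14). By (4), $\delta^nP/m\le\sigma\Delta+\varepsilon$ for all $\delta$ below a threshold that is independent of the controller, $m$, $\zeta$ and $R$. ∎

The scheme of [7] attains this bound.

**Theorem 13.** Let Assumption 5 hold and let $\Delta>0$. For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $\Theta$ be compact with at least $m\ge1$ points. Then there is an admissible design such that:

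1. The EMPC controller is feasible on $\Theta\times\mathbb X$ and is $(\delta,0,\gamma\delta)$-robust for every horizon.
2. For all sufficiently large $N$, every nominal solution from a suitable initial condition satisfies
$$P\ge(\sigma\Delta-\varepsilon)\,m\,\delta^{-n}.$$

**Proof.** Use design (11), applying Proposition 7 with $\varepsilon/2$. Part 1 follows from Propositions 10 and 11.

For part 2, let $N\ge mL$ and start at $(\theta^{m-1},\bar x_0)$. Consider the plan that follows the orbit and replaces $\theta^i$ by $\theta^{i-1}$ at the end of each lap, until it reaches $(\theta^0,\bar x_{L-1})$. Each of its $mL-1$ transitions lowers the rank by one. At rank $r$, the left side of (12) is at most $G/4+G(r-1)$, and the right side is at least $G(r-\frac12)-G/4$. These two numbers are equal, so the plan is feasible.

Complete the plan with $\kappa_f$. This remainder, including the terminal cost, costs at most $V_f(\bar x_{L-1})\le G/4$. The one missing transition of the last lap accounts for at most another $G/4$. Hence
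$$V_N(\theta^{m-1},\bar x_0)\le-m\Pi+G/2.$$

Shifting an optimal plan and appending $\kappa_f$ shows that every nominal solution satisfies
$$V_N(\theta_{t+1},x_{t+1})\le V_N(\theta_t,x_t)-\ell(x_t,u_t).$$
At the entrance time, $d(x_\tau)\ge c_0-\gamma\delta>2\eta$, so all $\omega_k(x_\tau)$ vanish. Sum (3) along an optimal plan from $(\theta_\tau,x_\tau)$. Since $\lambda$, $\rho$ and $V_f$ are nonnegative,
$$V_N(\theta_\tau,x_\tau)\ge\rho(x_\tau)-\lambda(\theta_\tau,x_\tau)=-c\beta_1W(x_\tau)\ge-G/4.$$
Combining the last three displays gives $P\ge m\Pi-3G/4$. The claim follows from (6), because $G$ is independent of $\delta$ and $m$. ∎

Let $P^{\rm all}(\delta,\Theta)$ be the supremum of the transient profit over all $(\delta,0,\gamma\delta)$-robust controllers with parameter set $\Theta$ and all their nominal solutions. Let $P^{\rm EMPC}(\delta,\Theta)$ be the same supremum, restricted to admissible EMPC designs. Theorems 12 and 13 give the main result.

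**Corollary 14.** Let Assumption 5 hold and let $\Delta>0$. Uniformly over nonempty finite sets $\Theta$,
$$\lim_{\delta\to0}\frac{\delta^nP^{\rm EMPC}(\delta,\Theta)}{|\Theta|}=\lim_{\delta\to0}\frac{\delta^nP^{\rm all}(\delta,\Theta)}{|\Theta|}=\sigma\Delta.$$
If $\Theta$ is infinite, then $P^{\rm EMPC}(\delta,\Theta)=\infty$ for every sufficiently small $\delta$.

**Remark 15.** Robustness is often certified by a Lyapunov function $V\ge0$ that vanishes at $x=0$, is $\Lambda$-Lipschitz in $x$, and decreases nominally by at least $\Lambda\delta$ outside the target ball. Such a function forces $\tau\le\|x_0\|/\delta$. It can therefore certify only designs with profit $O(1/\delta)$, whatever $\Theta$ is. It misses the factor $|\Theta|$ and, for $n\ge2$, the correct exponent.

## 5 Example

The example in [7, Section 5] is
$$x^+=(x_2+u,\,-x_1),\qquad\mathbb X=[-1,1]^2,\qquad\mathbb U(x)=[-1-x_2,\,1-x_2],$$
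with $\ell(x,u)=u^2-h(x_1)$ and $h(y)=y^2/2-y^4$. Assumption 5 holds with $W_1(x)=\|x\|+\|(0,x_1)\|$ and $u=-x_2$.

The defect can be computed exactly. For $\mu(x)=-h(x_2)/2$,
$$\mu(x^+)-\mu(x)-\ell(x,u)=\tfrac12\big(h(x_1)+h(x_2)\big)-u^2. \tag{15}$$
Writing $\Omega=\{x\in\mathbb X:h(x_1)+h(x_2)>0\}$, we obtain
$$\Delta\le\frac12\int_\Omega\big(h(x_1)+h(x_2)\big)\,dx.$$
Conversely, $u=0$ generates a quarter turn, which preserves $\Omega$ and Lebesgue measure. The resulting invariant measure has profit $\int_\Omega h(x_1)\,dx$, which equals the upper bound by symmetry. Lemma 4 gives equality.

In polar coordinates $(\varrho,\phi)$,
$$h(x_1)+h(x_2)=\varrho^2/2-v(\phi)\varrho^4,\qquad v(\phi)=\frac{3+\cos4\phi}{4}\ge\frac12.$$
This is positive exactly for $0<\varrho^2<1/(2v(\phi))$, a region contained in $\mathbb X$. Hence
$$\Delta=\frac12\int_0^{2\pi}\frac{d\phi}{96\,v(\phi)^2}=\frac1{12}\int_0^{2\pi}\frac{d\phi}{(3+\cos4\phi)^2}=\frac{\sqrt2\,\pi}{64}.$$

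By Corollary 14, the best transient profit with $m$ parameter values is asymptotic to
$$\frac{\sqrt2\,\pi}{64}\,\frac m{\delta^2}\quad\text{(maximum norm)},\qquad\frac{\sqrt6\,\pi}{96}\,\frac m{\delta^2}\quad\text{(Euclidean norm)}.$$

A fixed storage function can therefore earn an arbitrarily large profit $P$. However, its margin in the maximum norm is then at most $(0.264+o(1))P^{-1/2}$. With one exactly stored real parameter, the margin need not shrink as $P$ grows.

By (15), the best periodic orbit earns $1/16$ per step and visits the four points $(\pm\frac12,\pm\frac12)$. The maximising measure instead fills all of $\Omega$, whose area is $\pi/\sqrt2$, and earns only $1/32$ per step. A controller with finite memory has to accept these less profitable states, because returning too close to a good one would let a disturbance close a loop.

## 6 Conclusion

For the linear plants of Assumption 5 with a profitable periodic orbit, each value of the storage parameter is worth $(\sigma\Delta+o(1))\delta^{-n}$ of transient profit at robustness margin $\delta$. The scheme of Dong, Angeli and Strbac can collect all of it, and no time-invariant controller with the same memory can improve the leading term.

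The bound also holds for nonlinear plants and inexactly stored parameters, but we have not proved attainment in those cases. The attaining design uses a horizon of order $m\delta^{-n}$ and a storage function with order $\delta^{-n}$ terms. Its convergence is robust, whereas its profit is guaranteed only nominally. The best constants for short horizons, for low-degree polynomial storage functions, and for profit guaranteed under disturbances remain open.
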